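# Gaussian Oracle Simulation for Robust Stochastic Frank-Wolfe and Other First-Order Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many stochastic gradients with unknown and possibly heavy-tailed noise are needed to produce one gradient with Gaussian noise. The main tool is a randomized sample mean. Take any distribution with mean $\mu$, covariance at most $\sigma^2I$, and support within $O(\sigma\sqrt d)$ of $\mu$. From $n\ge C_\gamma d\log(d/\delta)$ samples, our estimator returns a vector within total variation distance $\delta$ of $\mathcal N(\mu,(1+\gamma)\sigma^2I/n)$. We deduce that every mini-batch algorithm designed for Gaussian noise, for any problem, can be run under symmetric noise without moments. The price is a constant factor and $\tilde O(d)$ extra samples per batch. Without symmetry, simulating $T$ queries has a polynomial price, which we identify under weak moments of every order $p\in(1,2]$. For finite variance it is a factor $\tilde\Theta(\sqrt{dT}/\delta)$. We give applications to stochastic Frank-Wolfe methods and Langevin sampling.

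## 1 INTRODUCTION

Consider the problem

$$\min_{x\in\mathcal X} f(x),\qquad \mathcal X\subset\mathbb R^d, \tag{1}$$

where $f$ is accessed through a Stochastic First-order Oracle (SFO) that returns independent noisy gradients $G(x,\xi)$. Projection-free methods, such as Stochastic Conditional Gradient Sliding (SCGS) [2], access $\mathcal X$ through a Linear Minimization Oracle (LMO).

Tang, Balasubramanian and Lee [1] made SCGS robust to heavy tails by replacing its mini-batch average with a robust estimator. They show that the estimation error resembles light-tailed noise, and then adapt the light-tailed analysis. The main obstacle is bias, which they remove when the noise is symmetric. Their approach suggests a question that does not depend on the algorithm:

> How many SFO calls does it take to produce one sample from $\mathcal N(\nabla f(x),s^2I)$?

An estimator of this kind makes a new analysis unnecessary. Every statement proved under Gaussian noise carries over, whether it concerns convex or non-convex optimization, sampling, or inference. If the SFO noise is itself $\mathcal N(0,\sigma^2I)$, then $\sigma^2/s^2$ calls are needed, and this is our benchmark.

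To see the difficulty, suppose the noise is uniform on the $2d$ points $\pm\sigma\sqrt d\,u_j$, for an unknown orthonormal basis $(u_j)$. The mini-batch average is then discrete. One can add Gaussian noise whose covariance complements the empirical covariance, but the higher cumulants remain, and they decay only polynomially in the batch size. One can also pass each sample through a channel whose output density is affine in its input, as in [19]. This erases everything except the mean, but it uses noise of order $\sigma\sqrt d$ in every coordinate and so costs $d$ times the benchmark. We show that the cumulants of all orders can be corrected at once, at nearly the benchmark cost.

### 1.1 RELATED WORKS

**Robust statistics:** Estimators with optimal or near-optimal deviation bounds are known under weak moments [3], in general norms [4, 5], and for certain symmetric families [6]. These results bound the size of the error, whereas we prescribe its distribution. We use Huber's estimator [7], and we choose its norm by matrix exponential weights, a device used for outlier filtering in [8].

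**Robust stochastic optimization:** High-probability guarantees for convex problems have been sharpened steadily [9, 10, 11]. Puchkin et al. [12] use medians to obtain finite variance and small bias from nearly symmetric noise. Paing and Jacot [13] reduce the bias of an inexact oracle by multilevel randomization. These methods control the moments or tails needed for a particular analysis. They do not make the noise Gaussian.

**Simulation of distributions:** Simulating a law that depends only on an unknown mean is the Bernoulli factory problem [14]. We borrow the Poisson product identity used in exact simulation of diffusions [15]. Chen et al. [16] show that log-concave sampling to accuracy $\delta$ costs $\mathrm{polylog}(1/\delta)$ with light-tailed stochastic gradients, and order $1/\delta$ under a variance bound. Theorem 3.2 shows the same dependence on $\delta$ in our setting. Reductions to Gaussian experiments are known for specified families, such as multinomials [18] and certain location models [17]. Covariance correction appears in Langevin algorithms [20, 21], and Brownian embeddings are an established route to central limit theorems [22]. To our knowledge, the multipliers of Section 2.1, which make covariance correction accurate to all orders for an unknown distribution, are new.

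### 1.2 PRELIMINARIES AND OUR CONTRIBUTIONS

We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_A^2=y^\top Ay$, and $\mathrm{TV}$ for total variation distance. A *density matrix* is a positive semidefinite matrix of trace one. The letters $c,C$ denote universal constants, which may change between lines, and subscripts indicate dependence on parameters. Throughout, $\delta\in(0,1/4]$, and algorithms use real arithmetic.

**Definition 1.1** ($(T,s,\delta)$-simulation)**.** The *Gaussian oracle of level $s$* answers a query $x$ with a fresh sample from $\mathcal N(\nabla f(x),s^2I)$. A simulator answers queries by calling the SFO at queried points. It is a $(T,s,\delta)$-simulation if, for every adaptive algorithm making $T$ queries, the transcripts under the simulator and under the Gaussian oracle are within total variation distance $\delta$. Its *cost* is the largest number of SFO calls it makes for one query.

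Each assumption below is imposed at every $x$, with $G=G(x,\xi)$ and $\mu=\nabla f(x)$. The parameters are known. The noise distribution is unknown and may vary arbitrarily with $x$.

**Assumption 1.1** (Bounded)**.** $\mathbb EG=\mu$, $\|G-\mu\|\le B$, and $\mathrm{Cov}(G)\preceq\sigma^2I$.

**Assumption 1.2** (Weak moment)**.** $\mathbb EG=\mu$, and $\mathbb E|\langle G-\mu,u\rangle|^p\le\sigma^p$ for all unit vectors $u$. Here $p>1$, and we set $q=p/(p-1)$.

**Assumption 1.3** (Symmetric)**.** $G-\mu$ and $\mu-G$ have the same law, and $\mathbb P(|\langle G-\mu,u\rangle|>\sigma)\le1/25$ for all unit vectors $u$.

**Remark 1.1.** Assumption 1.2 with $p\le2$ is the weak-moment condition of [1, 3]. By Markov's inequality it implies the tail condition in Assumption 1.3, with $25\sigma$ in place of $\sigma$. Assumption 1.3 therefore covers the symmetric setting of [1]. It requires no moments, density or unimodality.

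| Noise | Theorem | Sufficient cost | Necessary cost |
|---|---|---|---|
| Asmp. 1.1 | 3.1 | $(1+\gamma)M+O_\gamma(B\sqrt\Lambda/s+\Lambda)$ | |
| Asmp. 1.2, $p\le2$ | 3.2 | $O_p(n_0\sqrt\Lambda)$ | $\Omega_p(n_0)$ |
| Asmp. 1.3 | 3.3 | $O(M+\sqrt{dM}\,\Lambda^{3/2}+\Lambda^2)$ | $\Omega(M+\sqrt{dM/\Lambda}+\log(1/\delta))$ |

Table 1: The cost $n$ of a $(T,s,\delta)$-simulation, for $s\le\sigma$ and $\delta\le 1/40$. Here $M=\sigma^2/s^2$, $\Lambda=\log(dnT/\delta)$ and $n_0=\sqrt d\,(\sigma/s)^q(\sqrt T/\delta)^{q-1}$.

Our **main contributions**, summarized in Table 1, are as follows.

- Theorem 3.1 gives an estimator whose error is Gaussian up to an exponentially small total variation distance. Its variance is within a factor $1+\gamma$ of the benchmark.
- Theorem 3.2 determines the cost of simulation under weak moments, up to the square root of a logarithm.
- Theorem 3.3 shows that symmetry brings the cost down to the order of the benchmark once $M\ge\tilde O(d)$, and that this threshold is necessary up to logarithms.
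- Corollary 3.1 transfers guarantees from Gaussian to symmetric noise for arbitrary algorithms. Theorem 3.4 applies it to SCGS.

## 2 STOCHASTIC FRANK-WOLFE WITH GAUSSIANIZED MEAN ESTIMATORS

Our running example is SCGS, for a convex $f$ with $L$-Lipschitz gradient on a compact convex set $\mathcal X$ of diameter $D$. Only Step 2 differs from [1, 2].

**Algorithm 1** (SCGS with simulated Gaussian gradients)

Input: $x_0=z_0\in\mathcal X$, iteration count $N$, level $s$. For $k=1,\dots,N$:

1. Set $y_k=\frac{k-1}{k+1}z_{k-1}+\frac2{k+1}x_{k-1}$.
2. Obtain $\bar G_k$ by simulating the Gaussian oracle of level $s$ at $y_k$.
3. Use Frank-Wolfe steps to find $x_k\in\mathcal X$ with $\langle\bar G_k+\frac{4L}k(x_k-x_{k-1}),x_k-u\rangle\le\frac{LD^2}{kN}$ for all $u\in\mathcal X$.
4. Set $z_k=\frac{k-1}{k+1}z_{k-1}+\frac2{k+1}x_k$.

Output: $z_N$.

### 2.1 GAUSSIANIZED MEAN ESTIMATORS

We treat the three assumptions through one type of input.

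**Definition 2.1.** A $(\mu,\nu,B)$-*source* receives a density matrix $W$ and returns a vector $X$. Conditionally on $W$ and the past,

$$\mathbb EX=\mu,\qquad\|X-\mu\|\le B,\qquad\mathbb E\|X-\mu\|_W^2\le\nu.$$

Under Assumption 1.1, the SFO is a $(\mu,\sigma^2,B)$-source that ignores $W$. The dependence on $W$ is used only for symmetric noise.

Fix $\gamma\in(0,1]$ and set

$$a=1+\gamma,\qquad\lambda=\frac\gamma{1+\gamma},\qquad\kappa=\frac{\lambda^2}2.$$

Define a pair of *multipliers* $(v,w)$ by

$$v\sim\rho(t)=\frac{a^2}{\sqrt{2\pi t^5}}\exp\Big(-\frac{(a-\lambda t)^2}{2t}\Big)\ \ (t>0),\qquad w=a-\lambda v. \tag{2}$$

This is a generalized inverse Gaussian law for $v$.

**Algorithm 2** (Gaussianized mean)

Input: a $(\mu,\nu,B)$-source, level $s$, parameter $\gamma$, intensity $m\ge1$.

1. Let $\hat\mu$ be the average of $\lceil\gamma m\rceil$ calls with $W=I/d$. Set $H=0$ and draw $J\sim\mathrm{Poisson}(m)$.
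2. For $i=1,\dots,J$:
   - call the source with $W\propto\exp(\kappa H/(4B^2))$, obtain $X_i$, and set $\zeta_i=X_i-\hat\mu$;
   - draw fresh multipliers $(v_i,w_i)$ and add $v_i\zeta_i\zeta_i^\top$ to $H$.
3. Draw $g\sim\mathcal N(0,I)$ and output
$$Y=\hat\mu+\frac1m\sum_{i=1}^Jw_i\zeta_i+\Big(s^2I-\frac H{m^2}\Big)_+^{1/2}g. \tag{3}$$

Here $(\cdot)_+$ sets negative eigenvalues to zero. If the source ignores $W$, then $W$ need not be computed, and the only substantial computation is one matrix square root.

The following formal calculation explains the design. The multipliers satisfy $\mathbb E\exp(tw-t^2v/2)=1+t$ for $t\ge-\lambda$. The right side is *affine* in $t$, so averaging it over a sample retains only the mean of that sample. Put $t_i=\langle u,\zeta_i\rangle/m$, and ignore both the restriction on $t$ and the positive part in (3). Then

$$\mathbb Ee^{\langle u,Y-\hat\mu\rangle}=e^{s^2\|u\|^2/2}\,\mathbb E\prod_{i\le J}(1+t_i)=e^{s^2\|u\|^2/2+\langle u,\mu-\hat\mu\rangle},$$

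which says that $Y\sim\mathcal N(\mu,s^2I)$. The proof, in Appendix A, replaces this calculation with a martingale argument.

## 3 ORACLE COMPLEXITY OF GAUSSIAN SIMULATION

The results of this section are proved in Appendix B.

### 3.1 ORACLE COMPLEXITY WITH BOUNDED NOISE

**Theorem 3.1.** *Let $\gamma\in(0,1]$ and $s>0$. Suppose the integer $n$ satisfies*

$$n\ge(1+8\gamma)\frac\nu{s^2}+\frac C\gamma\Big(\frac{B\sqrt\Lambda}s+\Lambda\Big),\qquad\Lambda=\log\frac{dn}\delta. \tag{4}$$

*Run Algorithm 2 with $m$ as in (10), and stop it with an arbitrary output if it asks for more than $n$ calls. Then, for every $(\mu,\nu,B)$-source,*

$$\mathrm{TV}\big(Y,\mathcal N(\mu,s^2I)\big)\le\delta.$$

**Remark 3.1.** Under Assumption 1.1 with $B\ge\sigma$, one may take $s^2=(1+10\gamma)\sigma^2/n$ as soon as $n\ge CB^2\Lambda/(\gamma^4\sigma^2)$. For fixed $\gamma$ and $B=O(\sigma\sqrt d)$, the distance to the Gaussian is therefore at most $dn\,e^{-\Omega(n/d)}$. This holds even for discrete or skewed noise. Replacing $\delta$ by $\delta/T$ and coupling the answers one at a time gives a $(T,s,\delta)$-simulation.

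### 3.2 ORACLE COMPLEXITY WITH WEAK MOMENTS

Under Assumption 1.2, we discard samples far from a crude initial estimate and pass the others to Algorithm 2. This is nearly optimal among all simulators.

**Theorem 3.2.** *Suppose Assumption 1.2 holds and $s\le\sigma$. Let*

$$n_0=\sqrt d\,\Big(\frac\sigma s\Big)^q\Big(\frac{\sqrt T}\delta\Big)^{q-1}.$$

*(a) For every $p>1$, there is a $(T,s,\delta)$-simulation of cost $n$ whenever*

$$n\ge C_p\big(\sigma^2/s^2+n_0\sqrt\Lambda+\Lambda\big),\qquad\Lambda=\log(dnT/\delta).$$

*For $p\le2$, this cost is $O_p(n_0\sqrt{\log n_0})$.*

*(b) For $p\in(1,2]$ and $\delta\le1/40$, every $(T,s,\delta)$-simulation valid under Assumption 1.2 has cost $n\ge40^{-q}n_0$. This remains true if the simulator sees all queries in advance and divides $nT$ calls among them adaptively.*

**Remark 3.2.** For $p=2$, the cost exceeds the benchmark by a factor $\tilde\Theta(\sqrt{dT}/\delta)$. Methods tailored to convex minimization pay no such factor [9, 10, 11]. Part (b) thus separates solving a particular problem at the Gaussian rate from simulating the Gaussian oracle.

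**Remark 3.3.** To transfer a high-probability guarantee, one need not pay the power of $1/\delta$. With $\delta$ replaced by $1$ in $n_0$, the simulator in (a) satisfies $\mathbb P(E)\le\delta+\sqrt{e\,\mathbb P_{\rm Gauss}(E)}$ for every event $E$ of the transcript.

### 3.3 IMPROVING THE ORACLE COMPLEXITY WITH SYMMETRY

For symmetric noise, we build a source from a small block of samples $G_1,\dots,G_\ell$. Given $W$, set $A=(W+I/d)/2$ and return

$$X\in\arg\min_y\sum_{i=1}^\ell h\big(\|G_i-y\|_A\big). \tag{5}$$

Here $h$ is the Huber function, defined by $h(0)=0$ and $h'(t)=\min\{t,50\sigma\}$. As in the bias correction of [1], reflection symmetry removes the bias. Adapting the norm to $W$ controls the variance without a factor of $d$.

**Theorem 3.3.** *Suppose Assumption 1.3 holds, and let $\Lambda=\log(dn/\delta)$.*

*(a) Algorithm 2 with the source (5) gives a $(1,s,\delta)$-simulation of cost $n$ whenever*

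$$n\ge C\Big(\frac{\sigma^2}{s^2}+\frac{\sigma\sqrt d}s\Lambda^{3/2}+\Lambda^2\Big).$$

*(b) For $\delta\le1/40$, the cost of every $(1,s,\delta)$-simulation valid under Assumption 1.3 satisfies*

$$n\ge c\Big(\frac{\sigma^2}{s^2}+\frac{\sigma\sqrt d}{s\sqrt{\log(2dn)}}+\log\frac1\delta\Big).$$

**Corollary 3.1.** *Consider any algorithm that uses an SFO with noise $\mathcal N(0,\sigma^2I)$ through at most $T$ mini-batch averages, of total size at most $n_G$. The query points and batch sizes may be adaptive. Under Assumption 1.3, its output distribution can be reproduced within total variation distance $\delta$ using*

$$O\big(n_G+Td\log^3(dTn_G/\delta)\big)$$

*SFO calls.*

**Remark 3.4.** The corollary assumes nothing about $f$, $\mathcal X$ or the criterion of success. Gaussian noise itself satisfies Assumption 1.3 with $3\sigma$. Hence, for any problem whose Gaussian complexity is attained with average batch size at least $d$ times the logarithmic factor above, Gaussian noise is the hardest symmetric noise up to constants.

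### 3.4 ORACLE COMPLEXITY OF STOCHASTIC FRANK-WOLFE

**Theorem 3.4.** *Suppose Assumption 1.3 holds and $\epsilon\le LD^2$. For suitable $N$ and $s$, Algorithm 1 satisfies $f(z_N)-\min_{\mathcal X}f\le\epsilon$ with probability at least $1-\delta$. Its SFO and LMO complexities are, respectively,*

$$O\Big(\frac{\sigma^2D^2(d+\log(1/\delta))}{\epsilon^2}\Big)+\tilde O\Big(d\sqrt{\frac{LD^2}\epsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{LD^2}\epsilon\Big).$$

**Remark 3.5.** For symmetric noise with weak $(1+\beta)$-moments, the SFO bound of [1, Theorem 3.4] scales as $\epsilon^{-(5\beta+3)/(4\beta)}$. The exponent $2$ under symmetry is known for other algorithms [12]. Here it follows, with $d$ and $\log(1/\delta)$ entering additively, from a calculation involving only Gaussian variables.

## 4 CONSEQUENCES FOR PRACTICE AND OUTLOOK

**Langevin sampling:** A full-gradient Langevin step $x-\eta\nabla f(x)+\sqrt{2\eta}\,g$ has the law of $x-\eta Y$ with $Y\sim\mathcal N(\nabla f(x),(2/\eta)I)$. Under Assumption 1.1, mini-batches of size

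$$n=O\big(\eta\sigma^2+B\sqrt{\eta\Lambda}+\Lambda\big),\qquad\Lambda=\log(dnT/\delta),$$

therefore reproduce the law of the whole $T$-step full-gradient trajectory within distance $\delta$. No convexity or smoothness is needed. By Theorem 3.3, the dependence on $\delta$ stays polylogarithmic for symmetric heavy tails.

**Statistical procedures:** Any test, confidence set or estimator designed for one observation from $\mathcal N(\mu,s^2I)$ can be applied to the output of Algorithm 2. All its error probabilities change by at most $\delta$, uniformly in $\mu$.

**Limitations:** The simulators need bounds on the noise scale, and the upper and lower bounds differ by logarithmic factors. For $p>2$ we prove only an upper bound. We have not evaluated the method numerically.

## 5 SUMMARY

A Poisson number of samples, the multipliers (2) and a covariance correction together turn a sample mean into a Gaussian vector, up to an exponentially small error. This gives a reduction to Gaussian noise for all mini-batch algorithms. For batches of size nearly linear in the dimension, its overhead is constant under symmetry. Under weak moments of order at most two alone, a polynomial overhead is unavoidable. The exact logarithmic factors, and the cost when the noise law is the same at every point, remain open.

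# Supplementary Material

## A GAUSSIANIZATION OF BOUNDED MARTINGALES

Below, $Z\sim\mathcal N(0,1)$ and $\phi_V$ is the density of $\mathcal N(0,V)$. We use the relations $1/a+\lambda=1$, $a\lambda=\gamma\le1$ and $\kappa\ge\gamma^2/8$.

The first lemma says that averaging a solution of the backward heat equation over the multipliers returns its first-order Taylor expansion.

**Lemma A.1.** *Let $V\ge a/\lambda$, let $F:\mathbb R\to[0,1]$ be measurable, and put $u(y,t)=\mathbb EF(y+\sqrt{V-t}\,Z)$ for $0\le t\le V$. Then*

$$\Big|\int_0^Vu(a-\lambda t,t)\rho(t)\,dt-u(0,0)-\partial_yu(0,0)\Big|\le4e^{-\kappa V}. \tag{6}$$

*Moreover, $\rho$ is a probability density, and $\mathbb Ee^{\kappa v}\le1+(1+2\gamma)\kappa$.*

*Proof.* Start a Brownian motion at $y<a$ and stop it when it meets the line $t\mapsto a-\lambda t$. We use two classical formulas [23]. The hitting time has density

$$g_y(t)=\frac{a-y}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(a-y-\lambda t)^2}{2t}\Big).$$

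The position at time $V$, on the event that the line has not been met, has density

$$k_y(z)=\phi_V(z-y)\big(1-e^{-2(a-y)(a-\lambda V-z)/V}\big),\qquad z<a-\lambda V.$$

By the strong Markov property,

$$u(y,0)=\int_0^Vu(a-\lambda t,t)\,g_y(t)\,dt+\int_{-\infty}^{a-\lambda V}F(z)k_y(z)\,dz. \tag{7}$$

Apply $1+\partial_y$ to (7) at $y=0$. We may differentiate under the integrals: for $|y|\le1/2$, the function $\partial_yg_y$ is uniformly bounded on $(0,V]$, and $\partial_yk_y$ has a Gaussian envelope.

In the first integral,

$$(1+\partial_y)g_y(t)\big|_{y=0}=g_0(t)\Big(1-\frac1a+\frac{a-\lambda t}t\Big)=\frac at\,g_0(t)=\rho(t).$$

In the second, put $x=2a(a-\lambda V-z)/V>0$. Then

$$\big|(1+\partial_y)k_y(z)\big|_{y=0}=\phi_V(z)\,\Big|\Big(1+\frac zV\Big)(1-e^{-x})-\frac{xe^{-x}}a\Big|\le\phi_V(z)\Big(2+\frac{|z|}V\Big).$$

Let $z_0=\lambda V-a\ge0$. The integral of this bound over $z<-z_0$ is at most $(1+(2\pi V)^{-1/2})e^{-z_0^2/(2V)}$. We have $V\ge a/\lambda\ge4$ and $z_0^2/(2V)\ge\kappa V-1$, which gives (6).

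Taking $F\equiv1$ and letting $V\to\infty$ shows that $\int\rho=1$. Finally,

$$\mathbb Ee^{\kappa v}=a^2e^{a\lambda}\int_0^\infty\frac{e^{-a^2/(2t)}}{\sqrt{2\pi t^5}}\,dt=\frac{e^\gamma}{1+\gamma}.$$

Since $e^\gamma-1-\gamma\le\frac{\gamma^2}2(1+\frac\gamma2)$ on $(0,1]$, we get $\mathbb Ee^{\kappa v}-1\le\kappa(1+\gamma)(1+\gamma/2)\le(1+2\gamma)\kappa$. ∎

**Proposition A.1.** *Let $\zeta_1,v_1,\zeta_2,v_2,\dots$ be generated in this order, with each $(v_i,w_i)$ drawn from (2) independently of everything before it. Put*

$$H_i=\sum_{j\le i}v_j\zeta_j\zeta_j^\top,\qquad W_i=\frac{\exp(\kappa H_{i-1}/B^2)}{\operatorname{Tr}\exp(\kappa H_{i-1}/B^2)}.$$

*Suppose that, for a fixed vector $\theta$ and conditionally on the past,*

$$\mathbb E\zeta_i=\theta,\qquad\|\zeta_i\|\le B,\qquad\mathbb E\|\zeta_i\|_{W_i}^2\le\nu.$$

*Let $m\ge1$ satisfy*

$$s^2\ge(1+2\gamma)\frac\nu m+\frac{16B^2\log(4dm/\delta)}{\gamma^2m^2}. \tag{8}$$

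*Draw $J\sim\mathrm{Poisson}(m)$ and $g\sim\mathcal N(0,I)$ independently of each other and of the sequence. Then*

$$Y=\frac1m\sum_{i\le J}w_i\zeta_i+\Big(s^2I-\frac{H_J}{m^2}\Big)_+^{1/2}g$$

*satisfies $\mathrm{TV}(Y,\mathcal N(\theta,s^2I))\le\delta$.*

*Proof.* Set $V=\kappa^{-1}\log(8m/\delta)$. Then $V\ge a/\lambda$ and $4me^{-\kappa V}=\delta/2$.

**Step 1: enough variance remains.** We follow the trace argument of [24]. Let $\Phi_i=\operatorname{Tr}\exp(\kappa H_i/B^2)$. Since $\|\zeta_i\|\le B$, convexity gives

$$\exp(\kappa v_i\zeta_i\zeta_i^\top/B^2)\preceq I+(e^{\kappa v_i}-1)\zeta_i\zeta_i^\top/B^2.$$

The Golden-Thompson inequality $\operatorname{Tr}e^{P+Q}\le\operatorname{Tr}(e^Pe^Q)$ then yields

$$\Phi_i\le\Phi_{i-1}\big(1+(e^{\kappa v_i}-1)\|\zeta_i\|_{W_i}^2/B^2\big).$$

By Lemma A.1, $\mathbb E\Phi_i\le d\,(1+(1+2\gamma)\kappa\nu/B^2)^i$. Averaging over $J$ gives $\mathbb E\Phi_J\le d\exp((1+2\gamma)\kappa m\nu/B^2)$. By Markov's inequality, with probability at least $1-\delta/2$,

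$$\|H_J\|_{\rm op}\le(1+2\gamma)m\nu+\kappa^{-1}B^2\log(2d/\delta).$$

Also $\kappa^{-1}\log(2d/\delta)+V\le16\gamma^{-2}\log(4dm/\delta)$. On this event, (8) therefore implies

$$s^2I-H_J/m^2\succeq(VB^2/m^2)I. \tag{9}$$

**Step 2: the effect of one sample.** Fix a measurable $F:\mathbb R^d\to[0,1]$. For $R\succeq0$, let $U(y,R)=\mathbb EF(y+R^{1/2}g)$. Call $R$ *admissible* if $R\succeq(VB^2/m^2)I$. For admissible $R$, the function $U$ is smooth in $y$, and its gradient $\nabla U$ is uniformly bounded.

Take $R$ admissible and $\|\zeta\|\le B$. Then $R-V\zeta\zeta^\top/m^2\succeq0$, so Lemma A.1 applies to $z\mapsto U(y+z\zeta/m,\,R-V\zeta\zeta^\top/m^2)$. The corresponding function $u$ is

$$u(z,t)=U\big(y+z\zeta/m,\ R-t\zeta\zeta^\top/m^2\big).$$

Thus, with the expectation taken over the multipliers,

$$\Big|\mathbb E\Big[U\Big(y+\frac{w\zeta}m,\,R-\frac{v\zeta\zeta^\top}{m^2}\Big)\mathbb 1\{v<V\}\Big]-U(y,R)-\frac{\langle\nabla U(y,R),\zeta\rangle}m\Big|\le\frac\delta{2m}.$$

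**Step 3: an approximate martingale.** Realize $J$ as $J_1$, where $(J_t)_{t\in[0,1]}$ is an independent Poisson process of rate $m$. Reveal $(\zeta_i,v_i)$ at its $i$-th arrival. Define

$$y_t=\frac1m\sum_{i\le J_t}w_i\zeta_i+(1-t)\theta,\qquad R_t=s^2I-\frac{H_{J_t}}{m^2}.$$

By (8), $R_0$ is admissible. Let $\tau$ be the first arrival time at which either $v_i\ge V$ or $R_t$ is no longer admissible, with $\tau=\infty$ if there is none.

For $t<\tau$, set $S_t=U(y_t,R_t)$. At time $\tau$, set $S_\tau=0$ if $v_i\ge V$, and $S_\tau=U(y_\tau,R_\tau)$ otherwise. In the second case $R_\tau\succeq0$, so this value is defined.

Before $\tau$, the process $S_t$ has derivative $-\langle\nabla U(y_t,R_t),\theta\rangle$ between arrivals. Arrivals occur at rate $m$. By Step 2 and the conditional mean of $\zeta_i$, the expected jump at an arrival is $\langle\nabla U(y_{t-},R_{t-}),\theta\rangle/m$, up to an error of at most $\delta/(2m)$. The two gradient terms cancel in the compensation formula for marked point processes. Hence

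$$|\mathbb ES_{\tau\wedge1}-S_0|\le\delta/2.$$

On $\{\tau>1\}$, the value $S_1$ is the expectation of $F(Y)$ over $g$. On $\{\tau\le1\}$, we have $S_\tau\le1$, and $S_\tau=0$ unless (9) fails, because $R_t$ is non-increasing. Therefore

$$\mathbb EF(Y)\ge\mathbb E[S_1\mathbb 1\{\tau>1\}]\ge\mathbb ES_{\tau\wedge1}-\delta/2\ge S_0-\delta.$$

Since $S_0=\mathbb EF(\theta+sg)$, applying this to $F$ and to $1-F$ completes the proof. ∎

## B PROOFS FOR SECTION 3

### Proof of Theorem 3.1

For a sufficiently large universal constant $C_1$, take

$$m=1+(1+2\gamma)\frac\nu{s^2}+\frac{C_1B\sqrt\Lambda}{\gamma s}. \tag{10}$$

If $C$ is large enough in (4), then $m\le n$.

A sum of $k$ Euclidean martingale differences, each of norm at most $B$, has norm at least $t$ with probability at most $2e^{-t^2/(2kB^2)}$ [25, Theorem 3.5]. So, with probability at least $1-\delta/4$,

$$r^2:=\|\hat\mu-\mu\|^2\le2B^2\log(8/\delta)/(\gamma m).$$

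Also $r\le B$ always. Condition on initial calls for which the displayed bound holds. The vectors $\zeta_i$ have conditional mean $\mu-\hat\mu$ and norm at most $2B$, and they satisfy $\mathbb E\|\zeta_i\|_W^2\le\nu+r^2$.

We apply Proposition A.1 with parameters $2B$, $\nu+r^2$ and $\delta/2$. The right side of (8), divided by $s^2$, is at most

$$\frac{(1+2\gamma)\nu}{s^2m}+\Big(\frac{C_1B\sqrt\Lambda}{\gamma sm}\Big)^2,$$

which is at most $1$ by (10). Hence $Y$ is conditionally within $\delta/2$ of $\mathcal N(\mu,s^2I)$.

It remains to count calls. Since $e^\gamma-1\le\gamma(1+\gamma)$, Chernoff's bound gives $\mathbb P(J>(1+\gamma)m+t)\le e^{-\gamma t}$. With probability at least $1-\delta/4$, the total number of calls is therefore at most

$$(1+2\gamma)m+1+\gamma^{-1}\log(4/\delta).$$

As $(1+2\gamma)^2\le1+8\gamma$, this is at most $n$ by (4). The three errors sum to $\delta$. ∎

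### Proof of Theorem 3.2

**Part (a).** Write $\xi=G-\mu$. We first note that

$$\mathbb E\|\xi\|^p\le2(\sigma\sqrt d)^p. \tag{11}$$

For $p\ge2$, this follows from Minkowski's inequality applied to $\sum_j\xi_j^2$. For $p\le2$, take an independent $g\sim\mathcal N(0,I)$. Then

$$\tfrac2\pi\mathbb E\|\xi\|^p\le\mathbb E|\langle\xi,g\rangle|^p\le\sigma^p\mathbb E\|g\|^p\le(\sigma\sqrt d)^p.$$

*An initial estimate.* We use the same type of initial estimate as [1, 3]. Draw $\ell=O(\Lambda)$ samples. Let $\mu_0$ be the sample at the center of the smallest sample-centered ball containing more than half of them.

By (11), each sample lies within $8\sigma\sqrt d$ of $\mu$ with probability at least $3/4$. More than half do so with probability at least $1-e^{-\ell/8}\ge1-\delta/(6T)$. The selected ball then has radius at most $16\sigma\sqrt d$ and contains one of these samples. Thus $\|\mu_0-\mu\|\le24\sigma\sqrt d$. Condition on such a $\mu_0$.

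*A bounded source.* Fix a bias level $b\le s$, and put $\varrho=48\sigma\sqrt d\,(4\sigma/b)^{q-1}$. The source draws samples until one lies within $\varrho$ of $\mu_0$, and returns that sample. By (11), the rejection probability satisfies

$$\eta\le2(2\sigma\sqrt d/\varrho)^p\le1/2.$$

Let $\theta$ be the mean of an accepted sample. Since $\mathbb E\xi=0$, Hölder's inequality in each direction gives

$$\|\theta-\mu\|\le\frac{\sigma\eta^{1/q}}{1-\eta}\le4\sigma\Big(\frac{2\sigma\sqrt d}\varrho\Big)^{p-1}\le b,$$

where we used $(p-1)(q-1)=1$.

An accepted sample is within $2\varrho$ of both $\theta$ and $\mu$. If $p\ge2$, its variance in any unit direction is at most $2\sigma^2$. If $p\le2$, that variance is at most $2\sigma^p(2\varrho)^{2-p}\le\varrho b\le\varrho s$. We thus have a $(\theta,\,2\sigma^2+\varrho s,\,2\varrho)$-source.

By Theorem 3.1 with $\gamma=1$, we can produce $\mathcal N(\theta,s^2I)$ within distance $\delta/(6T)$ from

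$$n'=O\big(\sigma^2/s^2+\varrho\sqrt\Lambda/s+\Lambda\big)$$

accepted samples. By Chernoff's bound, $O(n'+\Lambda)$ SFO calls supply them except with probability $\delta/(6T)$. We stop when this budget is exhausted.

*The transcript.* Given the past, each answer is within $\delta/(2T)$ of a mixture of laws $\mathcal N(\theta,s^2I)$ with $\|\theta-\mu\|\le b$. Replacing every answer by its mixture changes the transcript by at most $\delta/2$.

By convexity, each mixture has Kullback-Leibler divergence at most $b^2/(2s^2)$ from $\mathcal N(\mu,s^2I)$. The chain rule and Pinsker's inequality bound the remaining distance by $b\sqrt T/(2s)$. Taking $b=\delta s/\sqrt T$ makes this $\delta/2$ and gives $\varrho/s=O_p(n_0)$. This proves the general bound. For $p\le2$, we have $n_0\ge\max\{\sigma^2/s^2,\sqrt{dT}/\delta\}$, which gives the simplified form.

For Remark 3.3, take $b=s/\sqrt T$ instead. Under the Gaussian oracle, the likelihood ratio of each mixture has conditional second moment at most $e^{b^2/s^2}$. The likelihood ratio of the transcript then has second moment at most $e$, and the Cauchy-Schwarz inequality gives the claim.

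**Part (b).** We use a quantitative form of the classical comparison between erasure channels and binary symmetric channels [26]. Set

$$b=20\delta s/\sqrt T,\qquad\eta=(2b/\sigma)^q\le1,\qquad K=Td.$$

Draw $\omega\in\{\pm1\}^{T\times d}$ uniformly. At the $t$-th query point, a sample equals $0$ with probability $1-\eta$. Otherwise it equals $(b/\eta)\sqrt d\,\omega_{ti}e_i$, where $i$ is uniform on $\{1,\dots,d\}$.

The mean is $\mu_t=b\,\omega_t/\sqrt d$. For a unit vector $u$, since $p\le2$,

$$\mathbb E|\langle G,u\rangle|^p=\eta(b/\eta)^pd^{p/2-1}\sum_i|u_i|^p\le\eta(b/\eta)^p=(\sigma/2)^p.$$

Centering at most doubles the $L_p$ norm, so Assumption 1.2 holds. Up to known shifts, these means are gradients of one smooth convex function. To see this, place the query points $x_t$ far apart, and add to $\|x\|^2/2$ wide, disjointly supported bumps with gradient $\mu_t$ at $x_t$.

Let $Y_1,\dots,Y_T$ be the answers. With $\operatorname{sgn}(0)=1$, define

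$$S=K^{-1/2}\sum_{t,i}\omega_{ti}\operatorname{sgn}(Y_{ti}).$$

*Under the simulator.* Each call reveals one sign with probability $\eta$, and otherwise reveals nothing. The expected number of revealed signs is at most $\eta nT$. Given the simulator's view, the other signs are independent and uniform.

Replace the revealed signs in $S$ by fresh uniform signs, and call the result $S'$. Then $S'$ is symmetric about zero, and $\mathbb E|S-S'|\le2\eta nT/\sqrt K$. Hence

$$\mathbb E\sin S\le2\eta n\sqrt{T/d}. \tag{12}$$

*Under the Gaussian oracle.* The $K$ terms $\omega_{ti}\operatorname{sgn}(Y_{ti})$ are independent signs with mean $r=\mathbb P(|Z|\le y)$, where $y=20\delta/\sqrt K\le1$. Thus $0.68y\le r\le0.8y$. With $x=K^{-1/2}$,

$$\mathbb E\sin S=\operatorname{Im}\big[(\cos x+\mathrm i\,r\sin x)^K\big].$$

The complex number in brackets has modulus at least $\cos^Kx\ge1/2$. Its argument is $K\arctan(r\tan x)$. This is at least $r\sqrt K$, by concavity of $\arctan$, and at most $1.6\,r\sqrt K\le\pi/2$. Therefore

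$$\mathbb E\sin S\ge r\sqrt K/\pi\ge4\delta. \tag{13}$$

For each $\omega$, the two transcripts are within distance $\delta$. So the expectations in (12) and (13) differ by at most $2\delta$. It follows that $n\ge\delta\sqrt{d/T}/\eta=40^{-q}n_0$. ∎

### Proof of Theorem 3.3

**Part (a).** Write $\xi_i=G_i-\mu$ and $r_0=5\sigma$. We first show that every density matrix $A$ satisfies

$$\mathbb P(\|\xi\|_A>r_0)\le1/10. \tag{14}$$

Let $z\sim\mathcal N(0,A)$ be independent of $\xi$. For a fixed $\xi$ with $\|\xi\|_A>5\sigma$,

$$\mathbb P_z\big(|\langle\xi,z\rangle|>\sigma\|z\|\big)\ge1-\mathbb P(|Z|\le3/5)-\mathbb P(\|z\|>3)\ge1-0.46-\tfrac19\ge0.4.$$

Conditioning on $z$ instead, Assumption 1.3 bounds the overall probability of this event by $1/25$. This proves (14).

Now consider one call to (5). Let $\mathcal E$ be the event that at least $0.8\ell$ samples satisfy $\|\xi_i\|_A\le r_0$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le e^{-\ell/50}$.

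Let $\Psi$ be the objective in (5) divided by $\ell$. Its gradient at $\mu$, in the inner product defined by $A$, is $-\bar\psi$, where

$$\bar\psi=\frac1\ell\sum_i\xi_i\min\Big\{1,\frac{10r_0}{\|\xi_i\|_A}\Big\}.$$

The summands are independent, symmetric and bounded by $10r_0$ in $A$-norm. Hence $\mathbb E\|\bar\psi\|_A^2\le100r_0^2/\ell$. On $\mathcal E$ we also have $\|\bar\psi\|_A\le3r_0$.

On $\mathcal E$, at least $0.8\ell$ terms of (5) are exactly quadratic on the ball $\|y-\mu\|_A\le9r_0$, and the others are convex. On that ball,

$$\Psi(y)-\Psi(\mu)\ge-\|\bar\psi\|_A\|y-\mu\|_A+0.4\|y-\mu\|_A^2.$$

The right side is positive on the boundary of the ball. By convexity, every minimizer lies inside the ball, where $\Psi$ is strongly convex. So the minimizer is unique, and

$$\|X-\mu\|_A\le2.5\|\bar\psi\|_A\le7.5r_0.$$

Reflecting all samples about $\mu$ preserves their law and the event $\mathcal E$, and it reflects $X$. Hence $\mathbb E[X\mid\mathcal E]=\mu$.

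Take $\ell=\lceil50\log(2n/\delta)\rceil=O(\Lambda)$, so that $\mathbb P(\mathcal E^c)\le\delta/(2n)$. Since $W\preceq2A$ and $I\preceq2dA$, the law of $X$ given $\mathcal E$ defines a

$$\big(\mu,\ C\sigma^2/\ell,\ C\sigma\sqrt d\big)\text{-source}.$$

Apply Theorem 3.1 to this source, with $\gamma=1$ and error $\delta/2$. It needs $O(\sigma^2/(\ell s^2)+\sigma\sqrt{d\Lambda}/s+\Lambda)$ blocks of $\ell$ samples, which is within the stated budget. Using the actual blocks in place of the conditioned ones changes the output law by at most $n\cdot\delta/(2n)=\delta/2$.

**Part (b).** We prove each of the three terms separately.

*First term.* The laws $\mathcal N(\mu,\sigma^2I/9)$ satisfy Assumption 1.3. For $\mu=0$ and $\mu=se_1$, the output laws must be at distance at least $0.38-2\delta\ge1/4$. By Pinsker's inequality, the laws of the $n$ samples are at distance at most $3s\sqrt n/(2\sigma)$. Hence $n\ge\sigma^2/(36s^2)$.

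*Second term.* Let $\sigma_0=\sigma/10$ and $K=\lceil C(n^2+d)\rceil$. Draw $a_1,\dots,a_K\sim\mathcal N(0,\sigma_0^2I)$ and $\mu\sim\mathcal N(0,R^2I)$ independently. Let samples be uniform on the $2K$ points $\mu\pm a_j$.

For $C$ large, with probability at least $0.99$ we have $K^{-1}\sum_ja_ja_j^\top\preceq4\sigma_0^2I$. Chebyshev's inequality then gives Assumption 1.3.

If $g\sim\mathcal N(0,I)$ is independent of the $a_j$, then $\max_j|\langle sg,a_j\rangle|\le Cs\sigma_0\sqrt{d\log K}$ with probability at least $0.99$. The simulator's output $Y$ therefore satisfies

$$\mathbb P\Big(\max_j|\langle Y-\mu,a_j\rangle|>Cs\sigma_0\sqrt{d\log K}\Big)\le0.02+\delta. \tag{15}$$

On the other hand, the $n$ samples use distinct indices $j$ with probability at least $0.99$. Given this event, they equal $\mu+\xi_i$ with independent $\xi_i\sim\mathcal N(0,\sigma_0^2I)$. They are determined by $\bar G=\mu+\bar\xi$ and the differences $\xi_i-\bar\xi$, where bars denote averages.

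The differences are independent of $(\mu,\bar\xi)$. As $R\to\infty$, the distance between the joint law of $(\bar G,\bar\xi)$ and the product of its marginals tends to zero. So, up to an arbitrarily small total variation error, $\bar\xi$ is independent of $Y-\bar G$. Now

$$\max_j|\langle Y-\mu,a_j\rangle|\ge\langle Y-\mu,\bar\xi\rangle=\langle Y-\bar G,\bar\xi\rangle+\|\bar\xi\|^2.$$

The event $\|\bar\xi\|^2\ge\sigma_0^2d/(4n)$ has probability at least $1/2$. Under independence, given this event, the first term is non-negative with probability at least $1/2$ by symmetry. For large $R$, the maximum is thus at least $\sigma_0^2d/(4n)$ with probability at least $0.24$. Comparing with (15) gives $n\ge c\sigma\sqrt d/(s\sqrt{\log K})$.

*Third term.* Let $P_1$ be the point mass at $Re_1$. Let $P_0$ put mass $0.96$ at $0$ and mass $0.02$ at each of $\pm Re_1$. Both satisfy Assumption 1.3.

As $R\to\infty$, the event $\{\langle Y,e_1\rangle>R/2\}$ must have probability at least $1-\delta-o(1)$ under $P_1$, and at most $\delta+o(1)$ under $P_0$. Under $P_0$, all $n$ samples equal $Re_1$ with probability $0.02^n$. Hence $0.02^n(1-\delta)\le\delta$, which gives $n\ge c\log(1/\delta)$. ∎

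### Proof of Corollary 3.1

A Gaussian mini-batch average of size $m_t$ is one answer of the Gaussian oracle of level $\sigma/\sqrt{m_t}$. Simulate it by Theorem 3.3(a) with error $\delta/T$. With $\Lambda=\log(dTn_G/\delta)$, the cost is

$$O\big(m_t+\sqrt{dm_t}\,\Lambda^{3/2}+\Lambda^2\big)=O(m_t+d\Lambda^3).$$

Couple the two executions one query at a time, and sum the errors and the costs. ∎

### Proof of Theorem 3.4

Let $x_*$ be a minimizer, and put $\Delta_k=\bar G_k-\nabla f(y_k)$. We use two deterministic facts about SCGS, from [2] and [1, Lemma 3.1], specialized to the parameters of Algorithm 1. Step 3 takes $O(N)$ LMO calls, and

$$f(z_N)-f(x_*)\le\frac{6LD^2}{N^2}+\frac2{N(N+1)}\sum_{k=1}^Nk\langle\Delta_k,x_*-x_{k-1}\rangle+\frac1{2L}\sum_{k=1}^N\|\Delta_k\|^2.$$

Under the Gaussian oracle, the $\Delta_k$ are independent $\mathcal N(0,s^2I)$ vectors. The middle term is a martingale sum that is sub-Gaussian with variance proxy at most $4s^2D^2/N$. The last sum is $s^2$ times a $\chi^2_{Nd}$ variable. So, with probability at least $1-\delta/2$,

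$$f(z_N)-f(x_*)\le\frac{6LD^2}{N^2}+2sD\sqrt{\frac{2\log(4/\delta)}N}+\frac{s^2\big(2Nd+3\log(4/\delta)\big)}{2L}.$$

Choose

$$N=\Big\lceil\sqrt{18LD^2/\epsilon}\Big\rceil,\qquad s^2=\frac{cN\epsilon^2}{D^2(d+\log(4/\delta))}.$$

For small $c$, each of the three terms is at most $\epsilon/3$.

Now simulate each query with error $\delta/(2N)$, as in the proof of Corollary 3.1. This adds $\delta/2$ to the failure probability and takes $O(N\sigma^2/s^2)+\tilde O(Nd)$ SFO calls. The number of LMO calls is $O(N^2)$. Substituting $N$ and $s$ gives the stated bounds. ∎
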